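# Additive invariants of nonlinear transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is an additive invariant of the transformation $x\mapsto x+\alpha f(x)$ if the transformation changes it by an amount that depends only on $\alpha$. For one linear $f$, Burges built a preprocessor for kernel methods out of such functions, using logarithms and arctangents. We determine all smooth nonvanishing $f$ for which such a preprocessor exists locally. We also show that, on the level sets of the exact invariants, every additive invariant of every smooth $f$ is generically a sum of algebraic functions and of logarithms and arctangents of algebraic functions.

## Field

This paper concerns the preprocessing of data for kernel-based methods when the data have a known, possibly nonlinear, symmetry.

## Background

Burges imposes a symmetry $x\mapsto x+\alpha f(x)$ on a kernel machine by replacing the input $x\in\mathbf R^n$ with $n-1$ independent integrals of the vector field $f$ (see C.J. Burges, European patent application EP 0 867 831 A2, 1998; and Geometry and invariance in kernel based methods, in *Advances in Kernel Methods*, MIT Press, 1999). Integrals are invariant only to first order in $\alpha$. For the cyclic shift of a column of pixels, however, he finds $n-1$ integrals whose change under a finite shift is independent of the image. He calls this additive invariance, and gives no criterion for it for other $f$.

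The closest later work we know is as follows.

- Solymosi and Szabó classify the local diffeomorphisms of the plane that turn lines into translates of one curve, and logarithms and arctangents appear in their list (*Classification of maps sending lines into translates of a curve*, arXiv:2208.05525). Their lines are unparametrized, but their method needs a whole coordinate system and an open family of lines.
- Tapley shows that Runge–Kutta methods multiply an affine Darboux polynomial with constant cofactor by a function of the step size, so that its logarithm is an additive invariant (*On the preservation of second integrals by Runge-Kutta methods*, arXiv:2105.10929).
- Yi and You determine, for several network architectures, the quantities that gradient steps conserve exactly for all losses (*Lost in Discretization*, arXiv:2612.47272).

These results do not say which fields admit Burges's preprocessor, or what a single additive invariant can look like when nothing is assumed about its form.

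## Summary

Theorem 1 lists the fields that have $n-1$ independent additive invariant integrals. They are the fields with straight trajectories, the fields that are affine with fixed spectrum on the leaves of a flat foliation, and one exceptional family whose trajectories are conics.

Theorem 2 treats a single additive invariant, assuming only smoothness. The level sets of the exact invariants are generically algebraic, and the additive invariant is an elementary function on them. This holds for any finite number of symmetries that are polynomial in their parameters.

Theorem 3 sharpens this when $f,(Df)f,\dots,(Df)^{n-1}f$ are independent. The invariant is then built from polynomials of total degree at most $n$. Constructions at the end show that this hypothesis is needed and that the bounds are attained.

## Detailed Description

### Introduction

All maps are $C^\infty$ on an open subset of $\mathbf R^n$. Identities involving a parameter $\alpha$ are meant for small $\alpha$, locally uniformly in $x$. Differentials $du$ are row vectors. We consider

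$$g_\alpha(x)=x+\alpha f(x). \tag{1}$$

**Definition:** A function $u$ is an *additive invariant*, with *shift* $h$, if

$$u(g_\alpha x)=u(x)+h(\alpha). \tag{2}$$

It is *exact* if $h=0$. It is an *integral* if $du\,f=0$, that is, if $h'(0)=0$. A *full set* consists of $n-1$ additive invariant integrals with everywhere independent differentials.

Put

$$A=Df,\qquad X_k=A^kf,\qquad K=\operatorname{span}\{X_0,X_1,\dots\},\qquad \Delta(\alpha)=\det\big((I+\alpha A)|_K\big).$$

All of these depend on $x$, and $AK\subset K$. We call $f$ *cyclic* if $K=\mathbf R^n$ at every point.

### Testing for Additive Invariance

For any smooth family $g_\alpha$ with $g_0$ the identity, let $W_\alpha=(Dg_\alpha)^{-1}\partial_\alpha g_\alpha$. These fields are standard in discrete-time control (e.g., see B. Jakubczyk and E. Sontag, *SIAM J. Control Optim.* 28, 1990).

**Lemma 1:** Let $h(0)=0$. Equation (2) holds if and only if $du\,W_\alpha=h'(\alpha)$. In that case

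$$du(g_\alpha x)=du(x)\,Dg_\alpha(x)^{-1}. \tag{3}$$

**Proof:** Fix $y$ and put $\psi(\alpha)=g_\alpha^{-1}(y)$, so that $\psi'=-W_\alpha(\psi)$. Equation (2) says that $u(\psi(\alpha))+h(\alpha)$ is constant in $\alpha$ for each $y$. Its derivative is $h'-du\,W_\alpha$. Differentiating (2) in $x$ gives (3). ∎

For the transformation (1), the condition reads

$$h'(\alpha)=du\,(I+\alpha A)^{-1}f=\sum_{k\ge0}(-\alpha)^k\,du\,X_k. \tag{4}$$

Thus $u$ is an additive invariant exactly when every $du\,X_k$ is constant. Cramer's rule on $K$ shows that $h'$ is rational: at each $x$,

$$h'=N/\Delta\quad\text{for a polynomial $N$ with } \deg N<\dim K. \tag{5}$$

Note that if $h\ne0$, then $A$ has an eigenvalue independent of $x$. Indeed, a complex pole $\alpha_0$ of $h'$ gives the eigenvalue $-1/\alpha_0$. If there is no pole, then $h'$ does not tend to zero at infinity, and (4) forces $A$ to be singular everywhere.

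### Multiple Symmetries

Consider, more generally, finitely many transformations

$$g^m_\alpha(x)=x+\sum_{j=1}^{\delta}\alpha^jf_{mj}(x),\qquad m=1,\dots,M. \tag{6}$$

Each $W^m_\alpha$ is rational in $\alpha$, so every shift again has a rational derivative. Let $\mathcal L$ be the Lie algebra generated by the Taylor coefficients of the $W^m_\alpha$ at $\alpha=0$.

The dimension $r$ of $\mathcal L(x)$ is locally constant on a dense open set. There the Frobenius theorem gives a foliation, and by a *leaf* we mean a connected leaf in a foliation chart. By Lemma 1, the common exact invariants in the chart are the functions constant on leaves. In particular, each $g^m_\alpha$ locally preserves each leaf.

Let $\Omega$ be a relatively compact open subset of a leaf $L$. Choose $\varepsilon>0$ so that, for $|\alpha|<\varepsilon$, we have $g^m_\alpha(\Omega)\subset L$, and so that near $\Omega$ the matrices $Dg^m_\alpha$ are invertible and (2) holds for any invariant under study. A *step in $\Omega$* leads from $x$ to $g^m_\alpha(x)$, where $|\alpha|<\varepsilon$ and $g^m_t(x)\in\Omega$ for all $t$ between $0$ and $\alpha$.

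The next lemma is Krener's accessibility argument, in the discrete form used by Jakubczyk and Sontag.

**Lemma 2:** The points reached from any $x_0\in\Omega$ by $r$ steps in $\Omega$ include a nonempty open subset of $L$.

**Proof:** Suppose the points reached in $k<r$ steps include a $k$-dimensional submanifold $S$, as they do for $k=0$. Since $\mathcal L$ has rank $r$, one of its generators fails to be tangent to $S$ at some $y\in S$. Hence $W^m_\alpha(y)\notin T_yS$ for some $m$ and some arbitrarily small $\alpha$. The map $(z,\beta)\mapsto g^m_\beta(z)$ on $S\times\mathbf R$ then has rank $k+1$ at $(y,\alpha)$. Induction on $k$ finishes the proof. ∎

**Lemma 3:** For the single transformation (1), suppose $K$ has constant dimension and is integrable. Then its leaves are open subsets of affine subspaces.

**Proof:** Here $\mathcal L(x)=K(x)$. Since $g_\alpha$ preserves leaves, $K(g_\alpha x)=(I+\alpha A(x))K(x)=K(x)$. The entries of the orthogonal projector $\Pi$ onto $K$ are therefore exact invariants, so each leaf has a constant tangent space. ∎

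### Two Simple Examples

Linearized gamma correction has $f_i=x_i\ln x_i$, with $0<x_i<1$. The eigenvalues of $A$ are $1+\ln x_i$, so no number is an eigenvalue throughout an open set, and every shift vanishes. Where the $x_i$ are distinct, a Vandermonde determinant shows that $K=\mathbf R^n$. By (4), every additive invariant is locally constant.

On the other hand, rotation of the plane at unit speed has $f=(-x_2,x_1)/|x|$, and

$$|x+\alpha f|^2=|x|^2+\alpha^2.$$

This nonlinear field has a full set.

Two questions follow. Which fields have a full set? And which functions can occur as additive invariants at all? We take them in turn.

### A No-Go Theorem

**Theorem 1:** Let $f(x_0)\neq0$. A full set exists near $x_0$ if and only if, near $x_0$, the distribution $K$ has constant dimension $r$, it is integrable (so its leaves are flat), and one of the following holds.

(i) $r=1$. That is, the trajectories are straight lines, traversed at any speed.

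(ii) $r\ge2$, the field $f$ is affine on each leaf, and $\Delta$ is independent of $x$.

(iii) $r=2$, and there are a constant $\kappa$ and a smooth function $Q$, which is a quadratic polynomial on each leaf, such that

$$dQ\,f=0,\qquad \tfrac12D^2Q(f,f)=1+\kappa Q>0. \tag{7}$$

In particular, for $n\ge3$ a cyclic field has a full set near $x_0$ if and only if it is affine near $x_0$.

At a generic image of $n\geq3$ pixels, Burges's cyclic shift is case (ii), with leaves $\sum x_i=\text{const}$. Unit-speed rotation is case (iii), with $Q=|x|^2$ and $\kappa=0$.

**Proof:** *Sufficiency.* In each case the $n-r$ coordinates that label the leaves are exact invariants. This settles (i).

In case (ii), let $C$ be the linear part of $f$ on a leaf. There $X_k=C^kf$, so

$$[X_j,X_k]=C^{k+1}C^jf-C^{j+1}C^kf=0.$$

The fields $X_0,\dots,X_{r-1}$ are independent, so there are coordinates $(t_0,\dots,t_{r-1},y)$ in which $X_k=\partial/\partial t_k$ for $k<r$. Since $\Delta$ is independent of $x$, the Cayley–Hamilton theorem expresses every $X_k$ through these fields with constant coefficients. By (4), the functions $t_1,\dots,t_{r-1}$ and the components of $y$ form a full set.

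In case (iii), Taylor's formula on a leaf gives

$$Q(g_\alpha x)=Q(x)+\alpha^2\big(1+\kappa Q(x)\big). \tag{8}$$

So $u=\kappa^{-1}\ln(1+\kappa Q)$ is an additive invariant integral with shift $\kappa^{-1}\ln(1+\kappa\alpha^2)$. For $\kappa=0$, read $u=Q$ and $h=\alpha^2$. By (4), $du\,X_1=-2$, so $du$ is independent of the differentials of the leaf labels.

*Necessity.* Let $\mathbf u=(u_1,\dots,u_{n-1})$ be a full set, with shift $\mathbf h$. Let $H$ be the span of the components of $\mathbf h$, and define $r$ by $\dim H=r-1$.

The kernel of $d\mathbf u$ is $\mathbf Rf\subset K$. By (4), $d\mathbf u(K)$ is spanned by the Taylor coefficients of $\mathbf h'$, so it has dimension $r-1$. Hence $\dim K=r$. There are $n-r$ independent linear combinations of the $u_j$ with zero shift, and their differentials annihilate $K$. So $K$ is integrable. If $r=1$ we are done, so assume $r\ge2$.

By (5) and a dimension count, at each $x$ the derivatives of the elements of $H$ form the span of

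$$\alpha/\Delta,\ \alpha^2/\Delta,\ \dots,\ \alpha^{r-1}/\Delta.$$

The last of these is the only element of the span of the form $\alpha^{r-1}+O(\alpha^r)$. Therefore $\Delta$ is independent of $x$. Moreover, for $2\le k\le r$, the space $H$ contains a function $h_k=\alpha^k+O(\alpha^{k+1})$ with $h_k'=k\alpha^{k-1}/\Delta$.

Fix $x$. By (3), the vector $(I+\alpha A(x))f(x)$ lies in the kernel of $d\mathbf u(g_\alpha x)$. Thus

$$f(x)+\alpha A(x)f(x)=\sigma(\alpha)\,f(g_\alpha x)$$

for a smooth scalar function $\sigma$ with $\sigma(0)=1$. It follows that

$$g_{t\sigma(\alpha)}(g_\alpha x)=x+(\alpha+t)f+\alpha t\,Af. \tag{9}$$

The right side is symmetric in $\alpha$ and $t$. Applying (2) twice, we find that every $h\in H$ satisfies

$$h(t\sigma(\alpha))-h(t)=h(\alpha\sigma(t))-h(\alpha). \tag{10}$$

Take $h=h_k$, fix a small $t\ne0$, and let $\alpha\to0$. The left side of (10) is $(\sigma(\alpha)-1)(t\,h_k'(t)+o(1))$, where $t\,h_k'(t)\neq0$. The right side is $\alpha^k(\sigma(t)^k-1+o(1))$. Hence the finite limit $s_k=\lim_{\alpha\to0}(\sigma(\alpha)-1)/\alpha^k$ exists, and

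$$\sigma(t)^k=1+s_k\,t\,h_k'(t). \tag{11}$$

If $r\ge3$, the existence of $s_3$ forces $s_2=0$. Then (11) gives $\sigma\equiv1$.

If $r=2$, write $\Delta=1+\tau\alpha+\kappa\alpha^2$, $\lambda=\tau^2-\kappa$ and $s=s_2$. Then

$$h_2(t)=t^2-\tfrac23\tau t^3+\tfrac12\lambda t^4+\cdots,\qquad \sigma(\alpha)^2=1+\frac{2s\alpha^2}{\Delta}=1+2s(\alpha^2-\tau\alpha^3+\lambda\alpha^4+\cdots).$$

In $h_2(t\sigma(\alpha))$, the coefficient of $t^3\alpha^4$ is $-2\tau s\lambda-\tau s^2$, and that of $t^4\alpha^3$ is $-2\tau s\lambda$. By (10) they are equal, so $\tau s^2=0$. Since $\tau$ is independent of $x$, only two cases remain.

*Case 1: $\sigma\equiv1$ at every $x$.* By (9), $g_t$ and $g_\alpha$ commute. Differentiating $g_t\circ g_\alpha=g_\alpha\circ g_t$ in $t$ and in $x$ gives $W_t(g_\alpha x)=Dg_\alpha(x)W_t(x)$. Comparing powers of $t$, we get $X_k(g_\alpha x)=(I+\alpha A(x))X_k(x)$. Therefore

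$$A(g_\alpha x)\,X_k(g_\alpha x)=X_{k+1}(g_\alpha x)=A(x)\,X_k(g_\alpha x).$$

So $A(g_\alpha x)$ and $A(x)$ agree on $K(g_\alpha x)=K(x)$. The entries of $A\Pi$ are thus exact invariants, and are constant on leaves. This is (ii).

*Case 2: $r=2$ and $\tau=0$.* Let $u$ have shift $h_2=\kappa^{-1}\ln(1+\kappa\alpha^2)$. Put $Q=(e^{\kappa u}-1)/\kappa$, or $Q=u$ if $\kappa=0$. Then (8) holds, and hence so does (7).

Set $\xi=\alpha+t$ and $\eta=\alpha t$. Applying (8) twice to (9), and using the formula for $\sigma^2$, gives

$$Q(x+\xi f+\eta Af)=Q(x)+\big(1+\kappa Q(x)\big)\big(\xi^2-2\eta+(\kappa+2s)\eta^2\big).$$

Here $(\xi,\eta)$ are affine coordinates on the leaf. The map $(\alpha,t)\mapsto(\xi,\eta)$ is a local diffeomorphism at $(\alpha,0)$ when $\alpha\ne0$, so $Q$ is quadratic on the leaf near $g_\alpha x$. Every point has this form for some $x$ and some small $\alpha\neq0$. Since leaves are connected, (iii) follows. ∎

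### The General Solution

We now drop the requirement of a full set. Any function constant on leaves may be added to an additive invariant, so a general description must be made leaf by leaf.

A submanifold or a map is *Nash* if it is real analytic and semialgebraic. Nash functions are algebraic. We use three standard facts (e.g., see J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998; and L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge, 1998).

- (S1) A set defined from semialgebraic data by a first-order formula is semialgebraic.
- (S2) A semialgebraic set is a finite union of Nash submanifolds, whose dimensions are at most that of its Zariski closure.
- (S3) A semialgebraic surjection onto a Nash manifold has a semialgebraic section, which is Nash on a dense open set.

Note also that a continuous map from a manifold into a finite union of submanifolds sends some nonempty open set into one of them. The preimages are locally closed, and they cannot all be nowhere dense.

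**Theorem 2:** Let $u$ be an additive invariant of each transformation (6), with shifts $h_1,\dots,h_M$. Let $L$ be a leaf of dimension $r$. Every nonempty open subset of $L$ contains a nonempty open subset $V$ that is a Nash submanifold of $\mathbf R^n$, on which $du$ is Nash and

$$u(x)=c+\sum_{i=1}^r h_{m_i}\big(a_i(x)\big) \tag{12}$$

with a constant $c$ and Nash functions $a_i$.

Since each $h_m'$ is rational, partial fractions turn (12) into an algebraic function plus a linear combination of logarithms and arctangents of algebraic functions.

The proof combines Siegel's method of counting jets with the propagation of vanishing along chains of curves, familiar from degree bounds for Fano varieties (e.g., see A. Nadel, *J. Amer. Math. Soc.* 4, 1991). Related algebraicity theorems in CR geometry start from algebraic families of curves (e.g., see J. Merker, arXiv:math/9906057). Here the family is only smooth.

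**Proof:** Let $\Omega$ be a relatively compact open part of the given subset, and fix $x_0\in\Omega$. By Lemma 2, there is a nonempty open $\Omega_1\subset\Omega$ whose points are reached from $x_0$ in $r$ steps. Put $p=du$ and $\iota(x)=(x,p(x))\in\mathbf R^{2n}$.

*A zero estimate.* Let $T$ be a polynomial of degree at most $\nu$ on $\mathbf R^{2n}$, and let $\Phi=T\circ\iota$ on $L$. Let $g$ be one of the transformations, and put $J=\det Dg_\alpha(x)$. By (3), both $J$ and the components of $J\,\iota(g_\alpha x)$ are polynomials in $\alpha$ of degree at most $(n+1)\delta$. Hence

$$J^\nu\,\Phi(g_\alpha x)=\sum_{j=0}^{E}c_j(x)\alpha^j,\qquad E=(n+1)\delta\nu, \tag{13}$$

with smooth functions $c_j$ on $\Omega$.

Suppose $\Phi$ vanishes to order at least $N>E$ at $y\in\Omega$. Then the left side of (13) vanishes to order at least $N$ at $(y,0)\in L\times\mathbf R$. So each $c_j$ vanishes to order at least $N-E$ at $y$. Now fix any $|\alpha|<\varepsilon$. Since $J\neq0$ and $g_\alpha$ is a local diffeomorphism of $L$, equation (13) shows that $\Phi$ vanishes to order at least $N-E$ at $g_\alpha y$.

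Consequently, if $\Phi$ vanishes to order at least $rE+1$ at $x_0$, it vanishes on $\Omega_1$.

*Algebraicity.* Vanishing to that order imposes $\binom{rE+r}{r}=O(\nu^r)$ linear conditions on $T$. The restrictions to $\iota(\Omega_1)$ of polynomials of degree at most $\nu$ therefore form a space of dimension $O(\nu^r)$. This dimension is the Hilbert function of the Zariski closure of $\iota(\Omega_1)$, so that closure has dimension at most $r$.

By (S2), $\iota$ maps a nonempty open $\Omega_2\subset\Omega_1$ into a Nash submanifold of dimension at most $r$. As $\iota$ is an embedding, the image is open in that submanifold. After shrinking $\Omega_2$, the image is itself Nash. Its projection to $\mathbf R^n$ is an embedding, so $\Omega_2$ is a Nash submanifold and $p$ is Nash on it.

*The formula.* Call $(m,\gamma,a)$ an *admissible arc* if $\gamma$ is a polynomial curve of degree at most $\delta$, $|a|<\varepsilon$, and

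$$\gamma(t)\in\Omega_2,\qquad p(\gamma(t))\,\gamma'(t)=h_m'(t)\qquad\text{for all $t$ between $0$ and $a$}.$$

This condition does not mention the functions $f_{mj}$, and it is semialgebraic by (S1). Integrating it gives

$$u(\gamma(a))=u(\gamma(0))+h_m(a). \tag{14}$$

Every step in $\Omega_2$ is an admissible arc. Fix $x_1\in\Omega_2$. By Lemma 2, the endpoints of the chains of $r$ consecutive admissible arcs from $x_1$ cover a nonempty open semialgebraic set $V\subset\Omega_2$. These chains form a semialgebraic set, and the endpoint map is polynomial.

By (S3), after shrinking $V$, we can choose a chain ending at $x$ whose indices $m_i$ are constant and whose parameters $a_i(x)$ are Nash on $V$. Summing (14) along the chain gives (12), with $c=u(x_1)$. ∎

### The Cyclic Case

**Theorem 3:** Let $f$ be cyclic and let $u$ be an additive invariant of (1). Near each point of a dense open set,

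$$u=\sum_j c_j\log P_j+\frac{R}{\prod_jP_j^{\,e_j-1}}, \tag{15}$$

with complex constants $c_j$, complex polynomials $P_j$ and $R$, and integers $e_j\ge1$, such that

$$\sum_je_j\deg P_j\le n,\qquad \deg R+\sum_j\deg P_j\le n. \tag{16}$$

Arctangents arise from conjugate pairs of polynomials. For example, the leaves of Burges's four-pixel stack have dimension three. His integrals use exactly three linear polynomials, $x_0-x_1+x_2-x_3$ and $(x_0-x_2)\pm i(x_3-x_1)$.

We use two classical results.

- (C1) A meromorphic function on a connected neighborhood of a line in $\mathbf{CP}^n$ is rational (W. Barth, *Invent. Math.* 5, 1968; H. Rossi, *Amer. J. Math.* 91, 1969).
- (C2) A closed rational 1-form on $\mathbf C^n$ with poles on the irreducible hypersurfaces $P_j=0$ equals $\sum c_j\,dP_j/P_j+dF$, with constants $c_j$ and a rational function $F$ (e.g., see B. Scárdua, *Ann. Sci. École Norm. Sup.* 30, 1997).

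**Proof:** If $h=0$, then $du=0$ by (4), so assume $h\ne0$. It suffices to obtain (15) somewhere in any given open set.

*Reduction to an analytic field.* By Theorem 2 we may assume that $p=du$ is Nash on a ball. The set

$$Z=\{(x,v):\ p(x+tv)\,v=h'(t)\text{ for all sufficiently small }t\}$$

is semialgebraic and contains the graph of $f$. By (S2), over a neighborhood of some point $x_0$, the graph lies in a Nash submanifold $S\subset Z$.

Choose an $n$-dimensional analytic submanifold of $S$ tangent to the graph at $(x_0,f(x_0))$. It is locally the graph of an analytic field with the same value and Jacobian at $x_0$. This field is cyclic near $x_0$, and it has $u$ as an additive invariant with shift $h$. We replace $f$ by it. Then $f$ and $u$ extend holomorphically to a complex ball $B$ about $x_0$ on which $f$ is cyclic.

*Extension along a line.* Define

$$G:B\times\mathbf{CP}^1\to\mathbf{CP}^n,\qquad G(x,[s:t])=[\,s:sx+tf(x)\,].$$

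For $\alpha=t/s$ this is $g_\alpha(x)$. We claim that $G$ is a submersion.

At finite $\alpha$, the image of $DG$ is $\operatorname{im}(I+\alpha A)+\mathbf Cf$. A nonzero covector annihilating it would be a left eigenvector of $A$ that annihilates $f$. It would then annihilate every $X_k$, contrary to cyclicity. At $s=0$, surjectivity amounts to $\operatorname{im}A+\mathbf Cf=\mathbf C^n$, which also follows from cyclicity.

The entries of $q(x,\alpha)=p(x)(I+\alpha A(x))^{-1}$ are meromorphic on $B\times\mathbf{CP}^1$. By (3), $q=p\circ G$ near $(x_0,0)$. So $dq$ vanishes on $\ker DG$ there, and by analytic continuation it does so everywhere. Near each point, $q$ is therefore the pullback of a unique meromorphic germ on $\mathbf{CP}^n$.

The map $G$ embeds $\{x_0\}\times\mathbf{CP}^1$ as a line $\ell$. For each entry of $q$, the germs just obtained form a section over $\ell$ of the sheaf of meromorphic functions. Such a section extends to a neighborhood of the compact set $\ell$. By (C1), $\omega=du$ is a rational form.

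*The degrees.* By (2) and analytic continuation,

$$G^*\omega=p(x)\,dx+h'(\alpha)\,d\alpha. \tag{17}$$

Since $G$ is a submersion, the polar divisor of $\omega$ pulls back to the polar divisor of (17). The latter is $B$ times the polar divisor of $dh$ on $\mathbf{CP}^1$.

Write $h'$ in lowest terms, with numerator of degree $a$ and denominator of degree $b$. By (5), $a\le n-1$ and $b\le n$. Let $\omega$ have poles of order $e_j$ on the irreducible hypersurfaces $P_j=0$, and of order $e_\infty\geq0$ on the hyperplane at infinity.

That hyperplane pulls back to $B\times\{\infty\}$. So $e_\infty=\max(a-b+2,0)$, the order of the pole of $dh$ at infinity. Intersecting the rest of the divisor with $\ell$ gives $\sum e_j\deg P_j=b\le n$.

Now apply (C2). A pole of $F$ of order $k\ge1$ produces a pole of $\omega$ of order $k+1$. Hence $F=R/\prod P_j^{e_j-1}$, and $F$ has a pole of order at most $\max(e_\infty-1,0)$ at infinity. Therefore

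$$\deg R+\sum_j\deg P_j\le b+\max(e_\infty-1,0)=\max(a+1,b)\le n.$$

The constant of integration may be included in $F$, and (15) follows. ∎

### Illustrative Constructions

*Fields with prescribed invariants.* Let $P=P_1\cdots P_k$ be a product of real polynomials, of total degree $n$. Suppose $P(x_0+\alpha v_0)$ has $n$ distinct nonzero real roots $\alpha_i$, and that the gradients of $P$ at the points $x_0+\alpha_iv_0$ are independent. By the implicit function theorem, the equations

$$P\big(x+\alpha_if(x)\big)=0,\qquad i=1,\dots,n,$$

define an analytic field near $x_0$ with $f(x_0)=v_0$.

The roots of $P_j(x+\alpha f(x))$ are then independent of $x$. So this polynomial equals $P_j(x)\prod(1-\alpha/\alpha_i)$, the product being over its roots, and each $\ln|P_j|$ is an additive invariant. The derivative of the shift of $\ln|P|$ has $n$ poles, so $f$ is cyclic by (5), and $A$ has the simple eigenvalues $-1/\alpha_i$.

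If $f$ is affine, each $g_{\alpha_i}$ is an affine map of rank $n-1$. Then $P$ vanishes on $n$ hyperplanes with independent normals, and so is a product of linear factors.

The hypotheses hold for $P=x_1\cdots x_n$, with $x_0=(1,\dots,1)$ and $v_0=(1,2,\dots,n)$. They therefore hold for all nearby $P$. For $n\geq2$ this has two consequences.

- An irreducible $P$ attains the bounds (16) with a single polynomial.
- For small $\epsilon\neq0$, the choice $P=(x_1x_2+\epsilon)x_3\cdots x_n$ gives a non-affine cyclic field with $n-1$ independent additive invariants. Imposing the one linear condition $h'(0)=0$ leaves $n-2$ independent integrals. Thus the last assertion of Theorem 1 fails if even one integral is given up.

*An irrational invariant.* In $\mathbf R^3$, for $|x|>1$, let $u=\sqrt{|x|^2-1}$. Let $f$ be any local unit vector field with $x\cdot f=u$. Then

$$|x+\alpha f|^2-1=(u+\alpha)^2,$$

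so $u$ has shift $\alpha$. Rotating $f(x)$ about the axis $x$ through an angle $\theta(x)$ preserves these conditions. At a zero of $\theta$, the rotation adds $(d\theta\,f)\,(x\times f)/|x|$ to $Af$. We may therefore arrange that $\dim K\ge2$ on a ball.

Suppose a nonconstant exact invariant existed on a smaller ball. Where its differential is nonzero, $K$ would be integrable of dimension two, with flat leaves by Lemma 3. Theorem 3, applied inside a leaf, would make $du$ rational on a plane. But on a plane $u=\sqrt{y_1^2+y_2^2+c}$ in suitable coordinates, and the differential of this function is never rational.

So the leaves are open, yet $du$ is not rational. The Nash functions in Theorem 2 cannot in general be taken rational, and cyclicity in Theorem 3 cannot be weakened to the absence of exact invariants.

## Claims

The following have been proved for smooth fields and smooth invariants.

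1. Near a point where $f\ne0$, a full set of additive invariant integrals exists exactly in the three cases of Theorem 1.
2. For a cyclic field in dimension $n\ge3$, the existence of $n-1$ independent additive invariant integrals forces the field to be affine, while the existence of $n-2$ does not.
3. For finitely many transformations polynomial in their parameters, locally on a dense open subset of each leaf, the leaf is algebraic and each additive invariant has the elementary form (12).
4. For a cyclic field, locally on a dense open set, each additive invariant has the form (15), and the bounds (16) are sharp.
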